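# When Aging Stock Replaces Price Experiments: Generically Logarithmic Regret in a Parametric Model of Perishable Pricing and Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keskin, Li, and Song (2022) study a retailer who prices and orders a perishable product while learning a demand curve that shifts at unknown dates. Their regret bounds concern memoryless spoilage, and they treat age-dependent spoilage numerically. We ask which kind of spoilage makes learning harder. We assume that demand is nonnegative with smooth parametric noise, that the holding cost is below an explicit threshold, and that neither end of the price range is optimal as a constant price. In their two-age model, we prove that every constant price is strictly suboptimal for almost every lost-sales penalty and almost every parameter. The resulting price variation identifies demand and exposes its changes. On any finite set of regimes outside a null set, a policy given a lower bound on the value of dynamic pricing has regret $O((\mathscr C+1)\log T)$ over $T$ periods with $\mathscr C$ unknown change-points. Without that lower bound, the guarantee grows by an arbitrarily slowly diverging factor. Under memoryless spoilage, regret $o(\sqrt T)$ is possible only on a null set of parameters, even without change-points. No concavity is assumed.

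**Key words:** Dynamic pricing, perishable inventory, endogenous learning, change-points, logarithmic regret.

## 1. Introduction

### 1.1. Overview and Practical Motivations

A retailer who always charges the same price cannot learn how demand responds to price. Nor can the retailer notice when the demand curve pivots around that price. The usual remedy is to experiment, at a cost of order $\sqrt T$ over $T$ periods.

Keskin, Li, and Song (2022), hereafter KLS, bring this remedy to fresh produce. In their base model, a random fraction of the stock spoils each day, whatever its age. For parametric noise they prove regret $O(T^{1/2}\log T)$. Their §6.1 introduces a second model, in which fresh units become old, old units spoil, and customers take fresh units first. For this model they keep the scheduled price experiments and evaluate them by simulation.

The second model has a larger state and more unknowns, so it looks harder. However, its age mix changes daily, and a retailer who responds to that mix might vary the price for reasons unrelated to learning. We therefore ask: **does the aging of inventory supply the price variation that learning needs?**

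The answer is not immediate. Orders arrive at once and have no fixed cost, so the retailer might absorb every change in the age mix through the order and leave the price alone.

### 1.2. Main Contributions and Qualitative Insights

Our results assume nonnegative demand with smooth parametric noise. This covers centered gamma noise with shape above two, but not normal or nonparametric noise. In comparing the two models, we exclude parameters at which an endpoint of the price range is an optimal constant price.

**1.2.1. Aging makes dynamic pricing strictly valuable.** If the holding cost is below an explicit threshold, no constant price is optimal in the age-dependent model, for almost every lost-sales penalty and almost every parameter (Theorem 1). The costs calibrated by KLS meet this threshold.

**1.2.2. The value of dynamic pricing controls the cost of learning.** Let $\Gamma$ be the profit per period forgone by the best constant price. On any finite set of regimes outside a null set, with $\Gamma\ge2\gamma$, a policy with input $\gamma$ has regret $O(\gamma^{-2}(\mathscr C+1)\log T)$ (Theorem 2). It needs neither the number of change-points nor a minimum change size. The noise and spoilage parameters may change too.

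**1.2.3. Memoryless spoilage is harder almost everywhere.** In the base model, worst-case regret is at least of order $\sqrt T$ on every parameter set of positive measure (Theorem 3). The separation therefore does not come from discarding a few hard instances.

### 1.3. Related Literature

Square-root lower bounds for pricing go back to Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014). The former also obtain logarithmic regret when every price is informative, which is not the case here. Besbes and Zeevi (2011) and Keskin and Zeevi (2017) study abrupt changes. Jiang and Zhao (2026) attain $\sqrt{(\mathscr C+1)T}$, up to logarithms, without knowing $\mathscr C$, and prove a matching lower bound. With ordering decisions, Chen et al. (2019) and KLS also obtain square-root guarantees. Chen and Sapra (2013) and Chen et al. (2014) analyze pricing and ordering for fixed-lifetime products with known demand.

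The closest work is den Boer and Zwart (2015), from whom we take the idea of *endogenous learning*. They sell a given stock in each of a sequence of finite seasons, show that optimal prices vary within a season, and obtain $O(\log^2T)$ regret. Their model has no ordering decisions or change-points. In nonlinear control, Wang et al. (2025) obtain logarithmic-type regret by assuming that the optimal controller excites the system. Here we prove that the required variation exists, and that it depends on the form of spoilage.

**Table 1. Closest guarantees**

| | Ordering | Change-points | Source of price variation | Regret |
|---|---|---|---|---|
| KLS, memoryless, parametric noise | ✓ | ✓ | experiments | $T^{1/2}\log T$ |
| Jiang and Zhao (2026) | | ✓ | experiments | $\tilde O(\sqrt{(\mathscr C+1)T})$ |
| den Boer and Zwart (2015) | | | finite seasons | $\log^2T$ |
| This paper, generic parameters | ✓ | ✓ | aging | $(\mathscr C+1)\log T$ |

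Several tools are borrowed. Generic quadratic growth is a known theme in optimization (Bolte et al. 2011). Our estimator combines fractional likelihoods (Zhang 2006) with fixed-share weights (Herbster and Warmuth 1998). Our lower bounds use the standard pivot of a demand curve, a Steinhaus-type overlap argument, and a change of measure as in Lai (1998).

**Organization of the paper.** Sections 2 and 3 give the model and the policy. Section 4 states the main results, §5 their ingredients, and §6 two extensions. Section 7 concludes, and Appendix A contains the proofs.

## 2. Problem Formulation

### 2.1. Basic Model Elements

The retailer starts with an empty shelf. Each period proceeds as follows.

(a) The retailer observes the inventory state $x$, with total stock $|x|$.

(b) The retailer chooses a price $p\in\mathscr P=[p_{\min},p_{\max}]$ and an order-up-to level $y\in\mathscr Y=[y_{\min},y_{\max}]$ with $y\ge|x|$. Both intervals are nondegenerate and have positive endpoints. Delivery is immediate.

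(c) A quantity $W$ spoils. Demand is $D=g(\alpha+\beta p)+\varepsilon$, where $\beta<0$, $\mathbb E\varepsilon=0$, and $g$ is a known $C^2$ function with $g'>0$. Unmet demand is lost.

(d) The state becomes $x'$, and the retailer earns
$$R=(p+b)\min\{D,y-W\}-bD-c(y-|x|)-h|x'|-wW.$$

The lost-sales penalty $b>0$, ordering cost $c>0$, holding cost $h\ge0$, and disposal cost $w\ge0$ are known. Stock left after period $T$ is worth $c$ per unit. We consider the two spoilage models of KLS.

- **Setting M (memoryless).** The state is scalar, $W=qy$, and $x'=((1-q)y-D)^+$.
- **Setting A (age-dependent).** The state $x=(x_1,x_2)$ records fresh and old stock, and $W=q_2x_2$. With $u=y-x_2$ denoting fresh stock after delivery,
$$x_1'=((1-q_1)u-D)^+,\qquad x_2'=\min\{q_1u+(1-q_2)x_2,\ (y-q_2x_2-D)^+\}.\tag{1}$$

The proportions $\mathbf q=q$ or $\mathbf q=(q_1,q_2)$ are beta distributed. All shocks are independent of one another and over time. As in KLS, the retailer observes $(D,\mathbf q)$ in each period.

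Let $\psi$ collect the noise and beta parameters. The unknown vector $\omega=(\alpha,\beta,\psi)$ lies in a compact rectangle $\Omega\subset\mathbb R^d$ with nonempty interior. It follows a deterministic sequence $\omega_1,\dots,\omega_T$ with $\mathscr C$ change-points.

Let $\ell_{\mu,\psi}$ be the density of $(D,\mathbf q)$ when mean demand is $\mu$. Define the Hellinger distance by $H^2(\ell,\ell')=1-\int\sqrt{\ell\ell'}$. The following assumption holds throughout.

**ASSUMPTION 1.** *Over the ranges generated by $\Omega$ and $\mathscr P$:*

*(a) The noise density is positive on a half-line $(\underline\varepsilon_\psi,\infty)$ and zero elsewhere, and $\mu+\underline\varepsilon_\psi\ge0$.*

*(b) The map $(\mu,\psi)\mapsto\ell_{\mu,\psi}$ is twice continuously differentiable into $L^1$.*

*(c) $H(\ell_{\mu,\psi},\ell_{\mu',\psi'})$ lies between two positive constant multiples of $|\mu-\mu'|+\|\psi-\psi'\|$.*

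Parts (b) and (c) hold for centered gamma noise with unknown scale and unknown shape above two. In that case the second derivatives of the density are integrable, and the family is identifiable with continuous, nonsingular Fisher information.

Let $\rho=\min_\psi\mathbb P(\varepsilon>y_{\max})>0$. Under any decision, the shelf empties with probability at least $\rho$. We write $C$ for positive constants that depend only on the primitives above, and not on $T$ or the parameter sequence.

### 2.2. Admissible Policies and Performance Metric

An admissible policy uses past observations and may randomize. Its *regret* $\Delta(T)$ is its expected profit shortfall against the best policy that knows $\omega_1,\dots,\omega_T$ in advance. This is the full-information anticipatory benchmark of KLS.

A *rule* $\pi$ is a measurable map from states to feasible actions $(p(x),y(x))$. Let $J(\pi;\omega)$ be its long-run average profit. Let $J^*(\omega)$ be the maximum over all rules, and $J^p(\omega)$ the maximum over rules with constant price $p$. Lemma A.1 shows that both are attained and provides an optimal rule $\pi_\omega$. The *value of dynamic pricing* is
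$$\Gamma(\omega)=J^*(\omega)-\max_{p\in\mathscr P}J^p(\omega).$$

We call $\omega$ *non-corner* if $J^*(\omega)>\max\{J^{p_{\min}}(\omega),J^{p_{\max}}(\omega)\}$.

For $\kappa\ge1$, we call $\omega$ *$\kappa$-regular* if $J^*$ is differentiable at $\omega$ and, whenever $\|\xi\|\le\kappa^{-1/2}$, we have $\omega+\xi\in\Omega$ and
$$|J^*(\omega+\xi)-J^*(\omega)-\nabla J^*(\omega)\cdot\xi|\le\kappa\|\xi\|^2.\tag{2}$$
Almost every parameter is $\kappa$-regular for some $\kappa$ (Proposition 3).

## 3. Shelf-Cycle Pricing and Ordering (SCPO) Policy

A *cycle* starts in each period that opens with an empty shelf. It lasts until the next cycle starts or the horizon ends. The policy SCPO$(\gamma)$ has one tuning parameter, $\gamma\in(0,1]$.

Fix a grid in $\Omega$ with at most $CT^{2d}$ points that comes within $T^{-2}$ of every parameter. Let $\lambda_1$ be the uniform distribution on the grid.

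1. **Inference.** After period $t$, multiply each weight $\lambda_t(\omega)$ by $\ell_{g(\alpha+\beta p_t),\psi}(D_t,\mathbf q_t)^{1/4}$ and normalize. Skip this reweighting if all the factors vanish. Then set $\lambda_{t+1}$ to $1-1/T$ times the result, plus $\lambda_1/T$.

2. **Optimization.** When a cycle starts in period $t$, compute $\hat\omega_t=\sum_\omega\lambda_t(\omega)\,\omega$. Follow $\pi_{\hat\omega_t}$ throughout the cycle.

3. **Safeguard.** If $\Gamma(\hat\omega_t)<\gamma$, then with probability $\gamma^2$ replace the cycle's first price by $p_{\min}$ or $p_{\max}$, chosen with equal chances.

The policy has no change-point test. It experiments only when its estimate suggests that a constant price is nearly optimal.

## 4. Main Results

In Setting A we use the holding-cost condition
$$h<\sup_{0<\upsilon<1}\big\{\upsilon(c+w)-(p_{\max}+b+w)\,\mathbb E(\upsilon-q_2)^+\big\}.\tag{H}$$
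The right side is always positive, because $\mathbb E(\upsilon-q_2)^+=o(\upsilon)$ as $\upsilon\downarrow0$.

**THEOREM 1.** *(a) In Setting A, for almost every $b>0$, we have $\Gamma(\omega)>0$ at almost every non-corner $\omega$ that satisfies (H).*

*(b) In Setting M, $\Gamma(\omega)=0$ for every $\omega$.*

**THEOREM 2.** *In either setting, for $T\ge3$ and every sequence of $\kappa$-regular parameters with $\mathscr C$ change-points, SCPO$(\gamma)$ satisfies*
$$\Delta(T)\le C\kappa\gamma^{-2}(\mathscr C+1)\log T+C\gamma^2\,\#\{t\le T:\Gamma(\omega_t)<2\gamma\}.$$

**THEOREM 3.** *In Setting M, let $\mathscr A$ be a set of non-corner parameters with positive Lebesgue measure. There is $K>0$ such that, for all large $T$, every admissible policy has $\Delta(T)\ge K\sqrt T$ at some constant parameter in $\mathscr A$.*

These theorems give the following separation.

**COROLLARY 1.** *(a) In Setting A, for almost every $b$, the following holds after removing a null set from $\Omega$. Fix finitely many non-corner parameters satisfying (H). Their smallest value of $\Gamma$, denoted $\Gamma_{\min}$, is positive. Uniformly over sequences taking these values, SCPO$(\gamma)$ has regret $O((\mathscr C+1)\log T)$ for any fixed $\gamma\le\min\{1,\Gamma_{\min}/2\}$. For any $\gamma_T\to0$, SCPO$(\gamma_T)$ has regret $O(\gamma_T^{-2}(\mathscr C+1)\log T)$.*

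*(b) In Setting M, for any sequence of admissible policies, the constant non-corner parameters at which $\Delta(T)=o(\sqrt T)$ form a null set.*

In Setting M, taking $\gamma^4=(\log T)/T$ in Theorem 2 gives $O(\sqrt{T\log T})$ regret for fixed $\mathscr C$ and $\kappa$. Thus the exponent in Theorem 3 is sharp on $\kappa$-regular sets.

Condition (H) holds for the KLS ginger calibration, which has $c=8.6215$, $h=w=0.0024$, $b=0.0059$, and $q_2\sim\mathrm{Beta}(0.4,21.46)$. At $\upsilon=0.002$ we have $\mathbb E(\upsilon-q_2)^+<0.00046$, so (H) holds for every $p_{\max}\le30$.

The hypotheses are also jointly satisfiable. Take $g(s)=s$, $(\alpha,\beta)$ near $(12,-1)$, $\mathscr P=[2,10]$, $\mathscr Y=[1,15]$, $c=2$, $b\le1$, small $h$, and gamma noise with $\underline\varepsilon_\psi$ near $-1$. At the central parameter, an endpoint price earns at most $16$ per period. In Setting A, the action $(6.5,4.5)$ earns at least $19.25$, so nearby parameters are non-corner.

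## 5. Theoretical Analysis

For a given rule and parameter, let $\nu$ be the stationary distribution and $\nu[f]$ the mean of $f$ under it. Let $S(x)$ be expected sales in state $x$.

### 5.1. Why Aging Moves the Optimal Price

Theorem 1(a) follows from two incompatible requirements on an optimal constant price.

**PROPOSITION 1.** *In Setting A, fix $\psi$. For almost every $(b,\alpha,\beta)$, every optimal rule with a constant price in $(p_{\min},p_{\max})$ has $S$ constant $\nu$-almost surely.*

A price increase earns more in states with higher sales. If sales differ across states, one price can suit all of them only through an exact cancellation, and Proposition 1 shows that this is exceptional.

**PROPOSITION 2.** *In Setting A under (H), no optimal rule with a constant price in $(p_{\min},p_{\max})$ has $S$ constant $\nu$-almost surely.*

The proof shows that the marginal cost of serving demand would be $c+m(x)$, where $m(x)$ is the cost of aging that goes with the extra order. This term is positive when there is little old stock. It tends to zero at the largest recurrent level of old stock, where fresh units almost always sell out. Equal prices and equal sales would require $m$ to be constant.

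### 5.2. Regret Due to Estimation Errors

The dynamic program need not be concave. Nevertheless, estimation errors have a quadratic cost almost everywhere.

**PROPOSITION 3.** *Almost every $\omega\in\Omega$ is $\kappa$-regular for some $\kappa$. If $\omega$ is $\kappa$-regular and $\pi$ is optimal at $\hat\omega\in\Omega$, then*
$$J^*(\omega)-J(\pi;\omega)\le C\kappa\|\hat\omega-\omega\|^2.$$

An observation at price $p$ reveals only the *prediction error*
$$e(p;\hat\omega,\omega)=|\hat\alpha-\alpha+(\hat\beta-\beta)p|+\|\hat\psi-\psi\|.$$
By Assumption 1(c), $e$ is comparable to the Hellinger distance between the two observation laws. The next result uses $\Gamma$ to turn prediction error into parameter error.

**PROPOSITION 4.** *Run $\pi_{\hat\omega}$ for one complete cycle, of length $N$, under a constant parameter $\omega$. Then*
$$\Gamma(\hat\omega)^2\|\hat\omega-\omega\|^2\le C\,\mathbb E\max_{t\le N}e(p_t;\hat\omega,\omega)^2.$$

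Here $\Gamma$ is evaluated at the estimate, so the retailer can compute it. The inequality holds for every true parameter, including one that has just changed.

### 5.3. Regret Due to Change-Points

**PROPOSITION 5.** *Let $t_i$ be the first period of cycle $i$. Under SCPO, for every sequence with $\mathscr C$ change-points,*
$$\mathbb E\sum_i\ \max_{t\in\text{cycle }i}e(p_t;\hat\omega_{t_i},\omega_t)^2\le C(\mathscr C+1)\log T.$$

Propositions 3–5 together yield Theorem 2.

## 6. Extensions

### 6.1. Demand Censoring

The upper bound survives censoring if the lower part of the demand distribution identifies the parameters.

**PROPOSITION 6.** *Suppose that only sales and $\mathbf q$ are observed. Suppose also that, for some $y_0\in(0,y_{\min})$, the lower bound in Assumption 1(c) holds for the law of $(\min\{D,y_0\},\mathbf q)$. Then Theorem 2 holds when SCPO uses the censored likelihood.*

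### 6.2. Necessity of the Logarithm

Call an action *optimal at the empty shelf* if some optimal rule uses it there.

**PROPOSITION 7.** *Suppose that $\omega$ and $\omega'$ have no common optimal action at the empty shelf. Suppose also that, at every price, the one-period observation laws satisfy $\mathrm{KL}(\mathbb P_{\omega'}\|\mathbb P_\omega)\le K$ for a constant $K>0$. Then there is $K'>0$ such that, for all large $T$, every admissible policy has $\Delta(T)\ge K'\log T$ on some sequence that starts at $\omega$ and switches at most once, to $\omega'$.*

With gamma noise, the divergence condition holds when $\omega'$ is obtained from $\omega$ by increasing $\alpha$.

## 7. Concluding Remarks

Under our assumptions, the form of spoilage changes the order of the cost of learning. Memoryless spoilage leaves the optimal price constant, so information must be bought through experiments. Aging generically moves the optimal price and supplies that information.

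These are statements about growth rates. The constants can be large when $\Gamma$ or $\rho$ is small, and SCPO is not designed for computational efficiency. We have not determined whether the exceptional set in Theorem 1 is empty, or whether the separation extends to nonparametric noise.

## Appendix A: Proofs of Theoretical Results

We use Alexandrov's theorem: a finite convex function on an open convex subset of $\mathbb R^n$ has a second-order Taylor expansion at almost every point (Evans and Gariepy 1992, §6.4). We begin with some standard consequences of regeneration.

**LEMMA A.1.** *(a) Each rule and parameter have a unique stationary law $\nu$, and $\nu\{0\}\ge\rho$. Consider two rule–parameter pairs with the same order-up-to function, mean demands $\mu(x),\mu'(x)$, and shock parameters $\psi,\psi'$. Their stationary laws satisfy*
$$\|\nu-\nu'\|_{\rm TV}\le C\big(\nu[|\mu-\mu'|]+\|\psi-\psi'\|\big).$$

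*(b) The first two derivatives of $J(\pi;\cdot)$ are bounded by $C$, uniformly in $\pi$. The same holds for derivatives in $\epsilon$ when the prices are replaced by feasible prices $p(x)+\epsilon\zeta(x)$ with $|\zeta|\le1$. In particular, $J^*$ and $\Gamma$ are Lipschitz, and $J^p(\omega)$ is Lipschitz in $(p,\omega)$.*

*(c) There is a bounded, jointly continuous function $v_\omega(x)$ such that*
$$\delta_\omega(x,a)=J^*(\omega)+v_\omega(x)-\mathbb E_\omega[R+v_\omega(x')\mid x,a]$$
*is continuous, lies in $[0,C]$, and vanishes at some feasible action $a$ in every state. Moreover, $J^*(\omega)-J(\pi;\omega)=\nu[\delta_\omega(x,\pi(x))]$. The maxima defining $J^*$ and $J^p$ are attained.*

*(d) Every admissible policy satisfies $\big|\Delta(T)-\mathbb E\sum_{t\le T}\delta_{\omega_t}(x_t,a_t)\big|\le C(\mathscr C+1)$.*

**Proof of Lemma A.1.** Write the transition kernel as $P=\rho\mathbf 1_0+\tilde P$, where $\mathbf 1_0$ is the point mass at the empty shelf and $\tilde P$ has norm $1-\rho$. Then
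$$\nu=\rho\mathbf 1_0(I-\tilde P)^{-1},\qquad \nu-\nu'=\nu(P-P')(I-\tilde P')^{-1}.$$
The law $P(x,\cdot)$ is the image of $\ell_{\mu,\psi}$ under a map that depends only on $(x,y)$. Expected profit is the integral of a bounded function against $\ell_{\mu,\psi}$, minus $b\mu$. Parts (a) and (b) now follow from Assumption 1(b) and $\|(I-\tilde P)^{-1}\|\le1/\rho$.

The map $v\mapsto\max_a\{\mathbb E[R+v(x')\mid x,a]-\rho v(0)\}$ is a $(1-\rho)$-contraction on continuous functions, and it depends continuously on $\omega$. Let $v_\omega$ be its fixed point, and let $\pi_\omega(x)$ be the lexicographically smallest maximizer. Integrating against stationary laws shows that $J^*(\omega)=\rho v_\omega(0)$ and that $\pi_\omega$ is optimal. The same argument with the price set $\{p\}$ applies to $J^p$. This proves (c).

Telescope $v_{\omega_t}$ between change-points. Any policy, informed or not, has expected profit $\sum_tJ^*(\omega_t)-\mathbb E\sum_t\delta_{\omega_t}(x_t,a_t)$, up to $C(\mathscr C+1)$. An informed policy can make every $\delta$ zero, which gives (d). Q.E.D.

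For one complete cycle of a fixed rule under a fixed parameter, regeneration also gives
$$\mathbb E\sum_{t\le N}f(x_t)=\mathbb E[N]\,\nu[f],\qquad 1\le\mathbb EN\le1/\rho,\qquad\mathbb EN^2\le2/\rho^2.\tag{3}$$

**Proof of Proposition 1.** We proceed in three steps.

*Step 1: A convex reparametrization.* Use the index $s=\alpha+\beta p$ as the decision. The dynamics of an index rule $(s(x),y(x))$ do not depend on $(b,\alpha,\beta)$. Make the smooth change of coordinates
$$z=(b-\alpha/\beta,\ -1/\beta,\ b).$$
Since $p+b=z_1-z_2s$, the average profit of an index rule is affine in $z$, with gradient
$$G=\nu\big[(S,\ -sS,\ -g(s))\big].$$

Let $I$ be a compact interval of attainable indices with rational endpoints. Let $\Phi_I^{\rm dyn}(z)$ be the supremum of average profit over index rules with values in $I$. Let $\Phi_I^{\rm con}(z)$ be the supremum over those with a constant index. Both functions are finite and convex on $\mathbb R^3$.

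Almost every point of $\{\Phi_I^{\rm dyn}=\Phi_I^{\rm con}\}$ is a density point at which both functions have second-order expansions. At such a point,
$$(\Phi_I^{\rm dyn}-\Phi_I^{\rm con})(z+\xi)=o(\|\xi\|^2).\tag{4}$$
Indeed, a nonzero linear or quadratic term would make the difference nonzero on a cone near $z$, contradicting density. Discard the exceptional points for all of the countably many intervals $I$.

At a remaining $z$, let $\pi$ be optimal with a constant interior price and index $s$. Choose $I\subset\alpha+\beta\mathscr P$ with $s$ in its interior, and drop the subscript $I$. Then $\Phi^{\rm dyn}(z)=\Phi^{\rm con}(z)$, so (4) holds. The affine function of $\pi$ touches $\Phi^{\rm con}$ at $z$, so its gradient $G$ equals $\nabla\Phi^{\rm con}(z)$.

Put $\bar S=\nu[S]$ and $\mathbf n=(s,1,-\bar S/g'(s))$. For $s'\in I$ and any $S'$, Taylor's formula gives
$$\mathbf n\cdot(S',-s'S',-g(s'))=\mathbf n\cdot G+(s'-s)(\bar S-S')+O((s'-s)^2).\tag{5}$$

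*Step 2: Constant prices gain nothing to second order along $\mathbf n$.* For small $\tau>0$, take a constant-index rule whose average profit at $z+\tau\mathbf n$ is within $\tau^3$ of $\Phi^{\rm con}(z+\tau\mathbf n)$. Write its gradient as $G'=(S',-s'S',-g(s'))$. For every unit vector $\xi$,
$$\tau G'\cdot\xi\le\Phi^{\rm con}(z+\tau\mathbf n+\tau\xi)-\Phi^{\rm con}(z+\tau\mathbf n)+\tau^3=\tau G\cdot\xi+O(\tau^2).$$
Thus $G'-G$, $S'-\bar S$, and $s'-s$ are all $O(\tau)$. By (5),
$$\Phi^{\rm con}(z+\tau\mathbf n)\le\Phi^{\rm con}(z)+\tau\mathbf n\cdot G'+\tau^3=\Phi^{\rm con}(z)+\tau\mathbf n\cdot G+O(\tau^3).\tag{6}$$

*Step 3: State-dependent prices do gain if sales vary.* Keep the order-up-to function of $\pi$, and use the index $s+\epsilon(\bar S-S(x))$. By Lemma A.1(b), average profit at $z$ is twice differentiable in $\epsilon$. It is maximal at $\epsilon=0$, so it falls by $O(\epsilon^2)$.

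Expected sales and the stationary law change by $O(\epsilon)$. By (5), the new gradient $G^\epsilon$ satisfies
$$\mathbf n\cdot G^\epsilon=\mathbf n\cdot G+\epsilon\operatorname{Var}_\nu(S)+O(\epsilon^2).$$
Hence, for some $K>0$ and all small $\tau$ and $\epsilon$,
$$\Phi^{\rm dyn}(z+\tau\mathbf n)\ge\Phi^{\rm con}(z)+\tau\mathbf n\cdot G+\tau\epsilon\operatorname{Var}_\nu(S)-K\epsilon^2.$$
Take $\epsilon=\tau\operatorname{Var}_\nu(S)/(2K)$. Comparison with (4) and (6) forces $\operatorname{Var}_\nu(S)=0$. Q.E.D.

**Proof of Proposition 2.** Suppose that $\pi$ is optimal, has a constant interior price $p$, and has $S=\bar S$ almost surely. Put $k=p+b$ and $\bar q=\mathbb Eq_2$. Let $\underline D\ge0$ be the lower endpoint of demand at price $p$.

*Step 1: The order constraints are slack.* The function $\mathbb E\min\{D,y-q_2x_2\}$ is strictly increasing in $y$ and strictly decreasing in $x_2$. It also increases strictly when $y$ and $x_2$ rise by equal amounts. On $\{S=\bar S\}$ we therefore have $y(x)=\bar y(x_2)$, where $\bar y$ is strictly increasing and $\bar y(x_2)-x_2$ is strictly decreasing.

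By (1) and stationarity, $\nu$ has three properties:

- Almost every nonzero state has $x_2>0$.
- The coordinate $x_2$ has no positive atom.
- On $\{x_1>0\}$, the conditional law of $x_1$ given $x_2$ has no atom. Indeed, when $x_1'>0$, the value of $x_2'$ is determined by the previous state and $\mathbf q$, whereas $x_1'=(1-q_1)u-D$.

Each of the equations $\bar y(x_2)=y_{\min}$, $\bar y(x_2)=y_{\max}$, and $\bar y(x_2)=x_2$ has at most one solution. By the third property, the set $\{0<x_1=\bar y(x_2)-x_2\}$ is null. Hence, at almost every nonzero state,
$$x_2>0,\qquad\max\{y_{\min},|x|\}<y(x)<y_{\max}.\tag{7}$$

Optimality gives $\delta_\omega(x,\pi(x))=0$ almost surely. Choose a set $\mathscr G$ of full $\nu$-measure, which the chain almost surely never leaves, on which $S=\bar S$, $\delta_\omega(x,\pi(x))=0$, and (7) holds for $x\ne0$. This set contains $0$. Write $\mathscr G_+=\mathscr G\setminus\{0\}$.

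*Step 2: First-order conditions.* Start at $x\in\mathscr G$, and let $N_0$ be the first period with $\varepsilon_t>y_{\max}$. Under every control, the shelf is empty after period $N_0$. Telescoping in Lemma A.1(c) shows that $\pi$ maximizes $\mathbb E\sum_{t\le N_0}R_t$ among non-anticipating controls.

We consider small perturbations of the first price and, if $x\in\mathscr G_+$, of the fresh or old stock after the first delivery. In later periods, the perturbed system uses the same shocks, price, and order *quantities* as the original system. Orders are clipped when needed to keep the order-up-to level in $\mathscr Y$.

The ordering and transition maps are continuous and piecewise affine. Their linear parts send a stock difference $(\zeta_1,\zeta_2)$ to one of
$$(\zeta_1,\zeta_2),\quad(-\zeta_2,\zeta_2),\quad\big((1-q_1)\zeta_1,\ q_1\zeta_1+(1-q_2)\zeta_2\big),\quad\big(0,\ \zeta_1+(1-q_2)\zeta_2\big),\quad(0,0).$$
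None of these increases $\max\{|\zeta_1|,|\zeta_2|,|\zeta_1+\zeta_2|\}$. Total profit is therefore $CN_0$-Lipschitz in the perturbation.

Almost surely, demand never ties with a stock threshold. By (7), clipping is inactive for small perturbations until the first stock-out, after which the two systems coincide. Total profit is thus almost surely differentiable at zero perturbation, and we may differentiate under the expectation.

For $x\in\mathscr G_+$, let $V_1(x)$ and $V_2(x)$ be the resulting marginal values of free fresh and free old stock. They are bounded. Put $\phi=V_1-V_2$. Let $F=\{D<(1-q_1)u\}$ be the event that fresh stock remains, and define
$$Y=\begin{cases}k&\text{if the shelf sells out,}\\V_2(x')-h&\text{otherwise,}\end{cases}$$
$$B(x)=\mathbb E[(1-q_1)\phi(x')\mathbb I_F],\qquad m(x)=\mathbb E[q_1\phi(x')\mathbb I_F].$$
Differentiating (1) and conditioning on the first period gives
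$$V_2=\mathbb E[(1-q_2)Y-wq_2],\qquad V_1=\mathbb EY+B.\tag{8}$$

An extra unit of demand is worth $-b$ in a stock-out, $p+h-V_1(x')$ on $F$, and $p+h-V_2(x')$ otherwise. Its expected value is
$$p-\mathbb E[Y+\phi(x')\mathbb I_F]=p-V_1-m.$$
The first-order conditions for the order and the price on $\mathscr G_+$ are therefore
$$V_1(x)=c,\qquad \bar S+\beta g'(\alpha+\beta p)\,\big(p-c-m(x)\big)=0.\tag{9}$$
In particular, $m$ is constant on $\mathscr G_+$.

*Step 3: Fresh stock is strictly more valuable.* A marginal old unit is sold or discarded at most once. Its expected fraction surviving $j$ periods is at most $(1-\bar q)^j$. Hence $-w-h(1-\bar q)/\bar q\le V_2\le k$, and
$$Z:=Y+w+h/\bar q\ \in\ [0,\ k+w+h/\bar q].$$
By (8) and (9),
$$\phi=\mathbb E[q_2Z]-h+B,\qquad\mathbb EZ=c+w+h/\bar q-B.$$
By (H), there is $\upsilon\in(0,1)$ with
$$\eta:=\upsilon(c+w)-(k+w)\,\mathbb E(\upsilon-q_2)^+-h>0.$$
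We have $q_2Z\ge\upsilon Z-(\upsilon-q_2)^+(k+w+h/\bar q)$ and $\mathbb E(\upsilon-q_2)^+\le\upsilon$. Taking expectations yields
$$\phi(x)\ge\eta+(1-\upsilon)B(x).$$
Let $\phi_*=\inf_{\mathscr G_+}\phi$. Since $B\ge\min\{\phi_*,0\}$, we obtain $\phi_*\ge\eta+(1-\upsilon)\min\{\phi_*,0\}$. This forces $\phi_*\ge\eta$.

*Step 4: The function $m$ is not constant.* If $y(0)\le\underline D$, the shelf sells out almost surely from state $0$. The derivative of profit in the first price is then $y(0)-b\beta g'(\alpha+\beta p)>0$, contradicting optimality. Thus $y(0)>\underline D$.

With positive probability, the chain therefore moves from $0$ to a state $x\in\mathscr G_+$ with $x_2<y(0)-\underline D$. At that state,
$$u=\bar y(x_2)-x_2>y(0)-x_2>\underline D.$$
So $F$ has positive probability there, and Step 3 gives $m(x)>0$.

Now let $\bar x>0$ be the essential supremum of $x_2$ under $\nu$. As $q_1\uparrow1$, $q_2\downarrow0$, and $D\downarrow\underline D$, equation (1) gives $x_2'\to(y-\underline D)^+$. Every neighborhood of this limit has positive probability. Stationarity therefore implies $y(x)\le\bar x+\underline D$ almost surely. Consequently $u\le\underline D+\bar x-x_2$, and
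$$m(x)\le C\,\mathbb P(D<\underline D+\bar x-x_2).$$
The right side tends to zero as $x_2\uparrow\bar x$. Thus $m$ cannot be a positive constant on $\mathscr G_+$, a contradiction. Q.E.D.

**Proof of Theorem 1.** (a) If $\omega$ is non-corner and $\Gamma(\omega)=0$, some optimal rule has a constant interior price. For each $\psi$, Propositions 1 and 2 show that this can occur together with (H) only on a null set of $(b,\alpha,\beta)$. The exceptional set is Borel, because $J^*$ and $J^p$ are continuous in $(b,\omega,p)$ and (H) is an open condition. Fubini's theorem completes the proof.

(b) In Setting M, the quantity $Q(p,y;\omega)=\mathbb E[R+cx'-cx]$ does not depend on $x$. Every rule has average profit $\nu[Q(p(x),y(x);\omega)]$. Since demand is nonnegative, the rule $(p,\max\{y,x\})$ has average profit exactly $Q(p,y;\omega)$. Hence $J^*=\max Q$, and a constant price attains it. Q.E.D.

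**Proof of Proposition 3.** By Lemma A.1(b), $J^*(\omega)+C\|\omega\|^2$ is a supremum of convex functions. Alexandrov's theorem gives the first claim.

Put $\xi=\hat\omega-\omega$. If $2\|\xi\|>\kappa^{-1/2}$, the second claim follows because $J$ is bounded. Otherwise, Lemma A.1(b) and (2) give
$$\begin{aligned}J(\pi;\omega)&\ge2J(\pi;\omega+\xi)-J(\pi;\omega+2\xi)-C\|\xi\|^2\\&\ge2J^*(\omega+\xi)-J^*(\omega+2\xi)-C\|\xi\|^2\\&\ge J^*(\omega)-(6\kappa+C)\|\xi\|^2.\end{aligned}$$
Q.E.D.

**Proof of Proposition 4.** Let $p(x)$ be the price under $\pi_{\hat\omega}$. Let $\nu$ and $\hat\nu$ be the stationary laws of this rule under $\omega$ and $\hat\omega$. Write $e(x)=e(p(x);\hat\omega,\omega)$ and $\bar e=\nu[e]$. Since $\nu\{0\}\ge\rho$, we have $e(0)\le\bar e/\rho$.

Under $\hat\omega$, compare $\pi_{\hat\omega}$ with the rule that has the same order-up-to function and the constant price $p(0)$. Lemma A.1(a), applied first to these two rules and then to the pair $\nu,\hat\nu$, gives
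$$\Gamma(\hat\omega)\le C\hat\nu[|p(x)-p(0)|]\le C\nu[|p(x)-p(0)|]+C\bar e.$$
Multiply by the bounded quantity $|\hat\beta-\beta|$, and use
$$|\hat\beta-\beta|\,|p(x)-p(0)|\le e(x)+e(0).$$
This yields $\Gamma(\hat\omega)|\hat\beta-\beta|\le C\bar e$. Since $\|\hat\omega-\omega\|\le C(|\hat\beta-\beta|+e(0))$ and $\Gamma$ is bounded, we get $\Gamma(\hat\omega)\|\hat\omega-\omega\|\le C\bar e$. Finally, (3) and the Cauchy–Schwarz inequality give
$$\bar e\le\mathbb E\Big[N\max_{t\le N}e(x_t)\Big]\le C\Big(\mathbb E\max_{t\le N}e(x_t)^2\Big)^{1/2}.$$
Q.E.D.

**Proof of Proposition 5.** Round each $\omega_t$ to the grid. This adds no change-points, and it changes the law of the history by at most $C/T$ in total variation. The sum in question is at most $CT$, and each of its terms changes by at most $CT^{-2}$. At an additive cost $C$, we may therefore assume that the true sequence lies on the grid.

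Write $e_t(\omega)=e(p_t;\omega,\omega_t)$. Let $L_t(\omega)$ be the likelihood ratio of $\omega$ against $\omega_t$ for the observation in period $t$. Let $U_t$ be an independent Markov chain on the grid that starts uniformly and is redrawn uniformly with probability $1/T$ in each period. Define
$$Z_t=\mathbb E_U\prod_{s<t}L_s(U_s)^{1/4}.$$
Then $Z_1=1$. Keeping only the true path gives $-\log Z_{T+1}\le C(\mathscr C+1)\log T$.

By induction, $\lambda_t$ is the law of $U_t$ after weighting by this product. With $t_{i+1}=T+1$ for the last cycle, it follows that
$$Z_{t_{i+1}}/Z_{t_i}=\mathbb E_{U^i}\prod_{t\in\text{cycle }i}L_t(U_t^i)^{1/4},$$
where $U^i$ is the chain started from $\lambda_{t_i}$.

Let $\mathbb E_i$ denote expectation given the history before cycle $i$. In what follows, products, sums, and maxima in $t$ run over that cycle. Fix a path $U^i$. By Assumption 1(c), there is a constant $\eta>0$ such that the conditional mean of $L_t(U_t^i)^{1/2}$ is at most $\exp(-\eta e_t(U_t^i)^2)$. The running product of $L_t(U_t^i)^{1/2}\exp(\eta e_t(U_t^i)^2)$ is thus a supermartingale.

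Optional stopping, the Cauchy–Schwarz inequality, and the boundedness of $e_t$ give
$$\mathbb E_i\prod_tL_t(U_t^i)^{1/4}\le\Big(\mathbb E_i\exp\Big[-\eta\sum_te_t(U_t^i)^2\Big]\Big)^{1/2}\le1-\frac1C\,\mathbb E_i\max_te_t(U_t^i)^2.$$

Given the cycle and its length $N_i$, the chain $U^i$ moves during it with probability at most $N_i/T$. Also, $\max_te_t(\omega)^2$ is convex in $\omega$. Using $-\log r\ge1-r$ and Jensen's inequality, we obtain
$$\mathbb E_i\max_te_t(\hat\omega_{t_i})^2\le C\,\mathbb E_i\big[-\log(Z_{t_{i+1}}/Z_{t_i})\big]+C\,\mathbb E_i[N_i]/T.$$
Sum over cycles. The logarithms telescope and $\sum_iN_i=T$, which proves the claim. Q.E.D.

**Proof of Theorem 2.** Condition on the history before cycle $i$, and put $\xi_i=\hat\omega_{t_i}-\omega_{t_i}$. Consider a *frozen* copy of the cycle, in which the parameter stays at $\omega_{t_i}$ and the horizon does not end. Denote its expectation by $\mathbb E_i^0$. Then
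$$\gamma^2\|\xi_i\|^2\le C\,\mathbb E_i^0\max_te(p_t;\hat\omega_{t_i},\omega_{t_i})^2.\tag{10}$$
If $\Gamma(\hat\omega_{t_i})\ge\gamma$, this follows from Proposition 4. Otherwise, each endpoint price is used with probability at least $\gamma^2/2$, and the squared prediction errors at the two endpoints sum to at least $\|\xi_i\|^2/C$.

By (3), Lemma A.1(c), and Proposition 3,
$$\begin{aligned}\mathbb E_i^0\sum_t\delta_{\omega_{t_i}}(x_t,a_t)&\le C\kappa\|\xi_i\|^2+C\gamma^2\,\mathbb I\{\Gamma(\hat\omega_{t_i})<\gamma\}\\&\le C\kappa\|\xi_i\|^2+C\gamma^2\,\mathbb I\{\Gamma(\omega_{t_i})<2\gamma\}.\end{aligned}\tag{11}$$
The second line uses the Lipschitz continuity of $\Gamma$: if $\Gamma(\hat\omega_{t_i})<\gamma$ and $\Gamma(\omega_{t_i})\ge2\gamma$, then $\gamma\le C\|\xi_i\|$.

Couple the actual and frozen cycles. They coincide unless the frozen cycle is still running at the next change-point or at time $T+1$. On every sample path, this happens for at most $\mathscr C+1$ cycles. When it happens, the expected remaining length of either cycle is at most $1/\rho$.

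Since $e$ and $\delta$ are bounded, replacing frozen cycles by actual ones in (10) and (11) costs at most $C(\mathscr C+1)$ in total expectation. Proposition 5 and (10) therefore give
$$\mathbb E\sum_i\|\xi_i\|^2\le C\gamma^{-2}(\mathscr C+1)\log T.$$
Sum (11) over cycles and apply Lemma A.1(d). Q.E.D.

**Proof of Theorem 3.** By Proposition 3, we may shrink $\mathscr A$ to a compact set of positive measure whose points are $\kappa$-regular for a common $\kappa$. Constants in this proof may depend on $\mathscr A$. With $Q$ as in the proof of Theorem 1(b), the regret at a constant parameter equals $\mathbb E\sum_t[J^*(\omega)-Q(p_t,y_t;\omega)]$.

*Step 1: Quadratic growth in price.* Fix $\omega\in\mathscr A$ and a maximizer $(p^*,y^*)$ of $Q$. The price $p^*$ is interior. Write $\chi=\partial_\alpha Q$, and let $S$ be expected sales. Then
$$\partial_\beta Q=p\chi,\qquad\partial_pQ=S+\beta\chi.$$
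At the maximizer, $\chi^*=S/|\beta|\ge\rho\,y_{\min}\mathbb E[1-q]/|\beta|\ge1/C$.

For any $(p,y)$, the function $f=J^*-Q(p,y;\cdot)$ is nonnegative. By (2), for $\|\xi\|\le\kappa^{-1/2}$,
$$0\le f(\omega)+\nabla f(\omega)\cdot\xi+C\|\xi\|^2.$$
Taking $\xi$ to be a small fixed multiple of $-\nabla f(\omega)$ gives $\|\nabla f(\omega)\|^2\le Cf(\omega)$. In particular, $\nabla J^*(\omega)=\nabla_\omega Q(p^*,y^*;\omega)$. Hence $p\,\partial_\alpha f-\partial_\beta f=\chi^*(p-p^*)$, and for a constant $\eta_1>0$,
$$J^*(\omega)-Q(p,y;\omega)\ge\eta_1(p-p^*)^2.\tag{12}$$
Thus $p^*(\omega)$ is unique. By (12) and Proposition 3, it is Lipschitz on $\mathscr A$. By compactness, it stays away from the endpoints of $\mathscr P$.

*Step 2: The set $\mathscr A$ contains an exact pivot.* Let $\mathcal T_\tau$ replace $(\alpha,\beta)$ by $(\alpha+\tau p^*(\omega),\beta-\tau)$. This map multiplies distances by at least $1-C\tau$, so
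$$\operatorname{vol}(\mathcal T_\tau\mathscr A)\ge(1-C\tau)^d\operatorname{vol}(\mathscr A).$$
Both $\mathscr A$ and $\mathcal T_\tau\mathscr A$ lie in the $C\tau$-neighborhood of $\mathscr A$, whose volume tends to $\operatorname{vol}(\mathscr A)$. For every small $\tau>0$, the two sets therefore intersect. Choose $\omega\in\mathscr A$ with $\omega'=\mathcal T_\tau\omega\in\mathscr A$.

The demand indices under $\omega'$ and $\omega$ differ by $\tau(p^*-p)$, where $p^*=p^*(\omega)$. Hence
$$Q(p^*,y^*;\omega')=J^*(\omega),\qquad\partial_pQ(p^*,y^*;\omega')=-\tau\chi^*.$$
Since $\partial_p^2Q$ is bounded, $J^*(\omega')\ge J^*(\omega)+\eta_2\tau^2$ for a constant $\eta_2>0$. Also, $Q(p,y;\omega')\le J^*(\omega)+C_2\tau|p-p^*|$ for a constant $C_2$. Therefore
$$J^*(\omega')-Q(p,y;\omega')\ge\eta_2\tau^2-C_2\tau|p-p^*|.\tag{13}$$

*Step 3: Testing the pair.* Put $\eta_3=\eta_2/(2C_2)$ and
$$\mathcal E=\Big\{\sum_t(p_t-p^*)^2\le\eta_3^2\tau^2T\Big\}.$$
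By (12), the total loss under $\omega$ is at least $\eta_1\eta_3^2\tau^2T$ outside $\mathcal E$. By (13) and the Cauchy–Schwarz inequality, the total loss under $\omega'$ is at least $\eta_2\tau^2T/2$ on $\mathcal E$.

Stop the history as soon as a price violating $\mathcal E$ is chosen, before that period's observation. Along every stopped history, the conditional squared Hellinger distances sum to at most $C\tau^4T$. Backward induction, using $(1-r)(1-r')\ge1-r-r'$, gives the same bound for the squared Hellinger distance between the two stopped laws.

Take $\tau=\epsilon T^{-1/4}$ with $\epsilon$ a small constant. The total variation distance between the stopped laws is then at most $1/2$. Hence $\mathbb P_\omega(\mathcal E^c)+\mathbb P_{\omega'}(\mathcal E)\ge1/2$, and one of the two regrets is at least a constant multiple of $\tau^2T=\epsilon^2\sqrt T$. Q.E.D.

**Proof of Corollary 1.** (a) Remove the null sets in Theorem 1(a) and Proposition 3. Finitely many remaining parameters share a value of $\kappa$. The second term in Theorem 2 vanishes once $2\gamma\le\Gamma_{\min}$.

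(b) Suppose that $\Delta(T)/\sqrt T\to0$ on a set of positive measure. By Egorov's theorem, the convergence is uniform on a subset of positive measure, which contradicts Theorem 3. Q.E.D.

**Proof of Proposition 6.** Censoring leaves the dynamics unchanged and cannot increase total variation distances. It therefore suffices to recover the one-period bound $H^2\ge e^2/C$ used in Proposition 5.

Let $H_q$ and $H_0$ be the Hellinger distances between the two laws of $\mathbf q$ and of $\min\{D,y_0\}$, respectively. Consider the set where every coordinate of $\mathbf q$ is at most $1-y_0/y_{\min}$. On this set, available stock is at least $y_0$, so sales reveal $\min\{D,y_0\}$. The geometric mean of the two densities of $\mathbf q$ has integral at least $1/C$ over this set.

Conditioning on $\mathbf q$ and applying data processing gives $H^2\ge H_q^2+H_0^2/C$. By hypothesis, the right side is at least $e^2/C$. Q.E.D.

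**Proof of Proposition 7.** An action $a$ is optimal at the empty shelf exactly when $\delta_\omega(0,a)=0$. By compactness, there is $\eta>0$ with $\delta_\omega(0,a)+\delta_{\omega'}(0,a)\ge2\eta$ for all $a$. We may assume that the regret at the constant parameter $\omega$ is at most $\log T$.

Divide the horizon into windows of length $n=\lfloor\rho\log T/(8K)\rfloor$. Let $\mathcal B_j$ be the event that some period in window $j$ opens with an empty shelf and uses an action with $\delta_\omega\ge\eta$. Lemma A.1(d) gives $\sum_j\mathbb P_\omega(\mathcal B_j)=O(\log T)$. For large $T$, some window after the first therefore has $\mathbb P_\omega(\mathcal B_j)\le T^{-1/2}$.

Switch to $\omega'$ at the start of this window, and call the resulting law $\mathbb P'$. The divergence accumulated by the end of the window is at most $Kn$. Data processing gives
$$\mathbb P'(\mathcal B_j)\le\frac{2(Kn+\log2)}{\log T}\le\frac\rho2$$
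for large $T$.

Under $\mathbb P'$, the window contains at least $\rho n$ empty openings in expectation. At least $\rho n/2$ of this expectation comes from outside $\mathcal B_j$, where each empty opening has $\delta_{\omega'}\ge\eta$. Lemma A.1(d) gives $\Delta(T)\ge\eta\rho n/2-C$. Q.E.D.
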